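# Completing Causal Models with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural equations with feedback may have no solution after some interventions. It is shown that, provided no intervention leads to two solutions, the missing solutions can always be supplied. Finitely many values can be added to the ranges, without adding an arrow to the causal diagram, so that every intervention leads to exactly one solution. It follows that counterfactual reasoning with a given diagram has the finite model property. The number of values needed is also examined. No new values are needed if the diagram is acyclic, and one suffices if it is complete. For general diagrams on $n$ binary variables, however, the worst case is $2^{n^{\Theta(1)}}$, and for two simultaneous equations with $d$ values it is quasi-polynomial in $d$. Finally, satisfiability with a given diagram and unspecified ranges is shown to be $\Sigma_2^p$-complete, and co-NP-complete for conjunctions.

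## 1 INTRODUCTION

Equations with feedback are a common way to describe a system in equilibrium, and their causal interpretation continues to attract attention [Bongers et al. 2021; Ferradini, Gitton, and Vilasini 2025]. For a counterfactual to have a definite value in such a model, the equations that remain after an intervention should have exactly one solution. This amounts to two requirements:

- there is at most one solution, and
- there is at least one.

They behave differently when the ranges of the variables change. If we discard some values, say by keeping only those seen in finitely many experiments, the first requirement survives, but the second may fail.

Building on the work of Galles and Pearl [1998], Halpern [1998] axiomatizes the class $\mathcal T_{\rm uniq}$ of models that meet both requirements, for each choice of finite ranges. He shows that only the variables mentioned in a formula matter, and remarks that this does not justify a restriction to finitely many values. Halpern and Peters [2022] treat infinite ranges by passing to a more general notion of model. For acyclic diagrams, there are bounds on the ranges needed for hidden variables [Rosset, Gisin, and Wolfe 2018] and results on satisfiability with a given diagram [Bläser et al. 2025], but there the existence of solutions is not an issue. In the study of self-reference and of cyclic circuits, existence is secured by adding a value "undefined" [Kripke 1975; Malik 1994]. This does not preserve uniqueness.

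In this paper, I ask whether existence can be restored by adding values while keeping both uniqueness and the causal diagram, and how many values it takes. This is a causal version of the problem of embedding a partial algebra in a total one [Evans 1951]. I know of no earlier treatment of it. The answer has three parts:

1. It can always be done with finitely many values. Hence a formula that holds in a uniquely solvable model with arbitrary ranges also holds in a finite one with the same diagram.

2. Exponentially many values suffice, and exponentially many may be necessary, even for binary variables with at most four parents. The upper and lower bounds agree up to a polynomial in the exponent. For two simultaneous equations they agree much more closely.

3. The satisfiability problem with a given diagram is $\Sigma_2^p$-complete in general, and co-NP-complete for the language of Galles and Pearl.

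The lower bounds are unconditional. They rest on the separation between unambiguous and co-nondeterministic communication due to Göös [2015] and Balodis et al. [2021], which Göös, Kiefer, and Yuan [2022] have applied to the complementation of automata.

Section 2 gives the definitions. Section 3 constructs completions, and Section 4 shows that they must sometimes be large. Section 5 deals with decision procedures, and Section 6 lists what remains open. The longer proofs are in the appendix.

## 2 SYNTAX AND SEMANTICS

**Causal Models** Fix finite sets $\mathcal U$ and $\mathcal X$ of exogenous and endogenous variables. A *causal model* gives each variable $Y$ a nonempty range $V_Y$, possibly infinite. It gives each $X\in\mathcal X$ an equation $F_X$, which determines the value of $X$ from the values of the other variables. A *context* is a setting of $\mathcal U$. An *intervention* sets some endogenous variables to constants and removes their equations. The model is in $\mathcal T_{\rm uniq}$ if, for every context and intervention, the remaining equations have exactly one solution.

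A *diagram* $G$ is a directed graph on $\mathcal U\cup\mathcal X$ with no self-loops and no arrows into $\mathcal U$. A model *respects* $G$ if each $F_X$ depends only on the parents of $X$. The diagram is *complete* if every endogenous variable has all other variables as parents. In that case it imposes no constraint.

**Partial Models** A *partial model* $P$ over $G$ gives each variable $Y$ a nonempty range $D_Y$, finite if $Y$ is endogenous. It gives each $X\in\mathcal X$ a partial function $P_X$ from the values of its parents to $D_X$. Ordinary finite models are the special case where these functions are total.

For $S\subseteq\mathcal X$, let $\partial S$ consist of the variables outside $S$ that have a child in $S$. If $b$ is a setting of $\partial S$, a *solution of $(S,b)$* is a setting of $S$ that, together with $b$, satisfies the equation of every member of $S$. An equation is not satisfied where it is undefined. I call $P$ *unambiguous* if no pair $(S,b)$ has two solutions.

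A *loop* is a set of at least two endogenous variables that induces a strongly connected subgraph of $G$. Only loops need to be checked.

**Lemma 2.1:** *A model respecting $G$ is in $\mathcal T_{\rm uniq}$ iff $(S,b)$ has exactly one solution for every loop $S$ and every $b$. A partial model is unambiguous iff each such pair has at most one solution.*

**Proof:** For necessity in the first statement, intervene on all endogenous variables outside $S$. Necessity in the second is immediate. For sufficiency in both, split an arbitrary $S$ into strongly connected components and solve them in topological order. Each component is either a loop or a single variable whose value is dictated by its equation. ∎

A *completion* of $P$ is a model in $\mathcal T_{\rm uniq}$ that respects $G$, has the same exogenous ranges as $P$, and has $V_X\supseteq D_X$ and $F_X$ extending $P_X$ for all $X\in\mathcal X$. Its *size* is the largest cardinality of an endogenous range. The values of $P$ are *old*, and the others are *new*. Solutions in $P$ remain solutions in a completion, so only unambiguous partial models can have completions.

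**Example 2.2:** Consider the diagram $U_1\to X\rightleftarrows Y\leftarrow U_2$, familiar from models of supply and demand, with equations $X=Y+U_1$ and $Y=U_2-X$. Over the reals, this model is in $\mathcal T_{\rm uniq}$. Restrict $U_1,U_2$ to $\{0,1\}$ and $X,Y$ to $\{-1,0,1\}$, leaving an equation undefined when its value is out of range. Now there is a solution only if $U_1=U_2$.

Suppose that we add a value $\bot$, and let an equation return $\bot$ when it is undefined or has $\bot$ as an argument. Then $(\bot,\bot)$ is a solution in every context, so there are two solutions when $U_1=U_2$. The new solution has to disappear when $U_1=U_2$, although neither equation sees both $U_1$ and $U_2$. Here arithmetic modulo 3 happens to give a completion, but only because the equations are linear. ∎

**Syntax** I use Halpern's languages. The atom $X_{\vec Y\leftarrow\vec y}(\vec u)=x$ says that $X$ has value $x$ in the solution for context $\vec u$ after $\vec Y$ is set to $\vec y$. The language $\mathcal L_{\rm GP}$ consists of conjunctions of atoms, and $\mathcal L_{\rm uniq}$ of arbitrary Boolean combinations. In $\mathcal T_{\rm uniq}$, his richer language $\mathcal L^+$ translates into $\mathcal L_{\rm uniq}$ [Halpern 1998, Lemma 2.2].

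**Semantics** I do not fix the ranges in advance. A formula can be evaluated in any model in $\mathcal T_{\rm uniq}$ whose ranges contain the values that it names, with distinct names denoting distinct values. It is *$G$-satisfiable* if it is true in some such model that respects $G$.

## 3 COMPLETIONS

The two extreme kinds of diagram are easy to deal with. If $G$ is acyclic, we can fill in the missing entries arbitrarily, with no new values. If $G$ is complete, a single new value can stand for "not set".

**Proposition 3.1:** *An unambiguous partial model over a complete diagram has a completion with one new value per endogenous variable.*

**Proof:** See the appendix. ∎

That construction makes every equation look at every variable. The main result of this section shows that the diagram can be kept.

**Theorem 3.2:** *Let $P$ be an unambiguous partial model with $n$ endogenous variables, each with at most $d$ values, where $d\ge2$. Then $P$ has a completion of finite size. The size can be taken to be at most*

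*(a) $(c\,d^n)^{O(n)}$, if there are at most $c$ contexts;*

*(b) $2^{O(n^4\log^2 d)}$, whatever the exogenous ranges, if each exogenous variable has at most one child.*

**Proof:** See the appendix. ∎

The idea is as follows. As in Example 2.2, a variable takes a new value whenever one of its parents does. A solution on a loop is then either entirely old or entirely new, and we must arrange that there is a new solution precisely when there is no old one. The members of the loop use their new values to exchange messages, and so find out whether an old solution exists. If it does, each member sets a counter to one more than the average of the counters of its parents that have new values. These counter equations are inconsistent, so the new solution disappears.

The difficulty is that new values can themselves be set by interventions, so messages can be forged. But a parent that is held at a new value also has its counter held fixed. This makes the counter equations uniquely solvable, whatever the messages say.

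**Corollary 3.3:** *If $\varphi\in\mathcal L_{\rm uniq}$ is $G$-satisfiable, then it is true in a model in $\mathcal T_{\rm uniq}$ that respects $G$ and has all ranges of size at most $|\varphi|^{O(|G|^2)}$, where $|G|$ is the number of variables.*

**Proof:** Let $T$ be a model of $\varphi$ that respects $G$. Each atom of $\varphi$ refers to one solution in $T$. Let $D_Y$ consist of the values that $Y$ takes in these solutions and the values named for it in $\varphi$. There are at most $2|\varphi|$ of them. Let $P_X$ agree with $F_X$ when the arguments and the result lie in these sets, and be undefined otherwise.

Since $T\in\mathcal T_{\rm uniq}$, $P$ is unambiguous. The solutions referred to by $\varphi$ are solutions in $P$, and so they are the unique solutions in any completion. Now apply Theorem 3.2(a), with $c\le(2|\varphi|)^{|\mathcal U|}$. ∎

For fixed finite ranges, respecting $G$ can be expressed by finitely many formulas of $\mathcal L_{\rm uniq}$. Adding these to Halpern's system $\mathrm{AX}_{\rm uniq}$ gives a complete axiomatization for those ranges. By Corollary 3.3, a formula that is provable in this way for all finite ranges is valid for arbitrary ranges, including real ones.

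## 4 LOWER BOUNDS

One might suspect that the large ranges in Theorem 3.2 are an artifact of the proof. For the diagram of Example 2.2, part (b) gives completions of size $d^{O(\log d)}$. This is nearly optimal.

**Theorem 4.1:** *For infinitely many $d$, there is an unambiguous partial model over $U_1\to X\rightleftarrows Y\leftarrow U_2$, with $|D_X|=|D_Y|=d$, all of whose completions have size at least*
$$d^{\,\Omega(\log d/(\log\log d)^5)}.$$

**Proof:** See the appendix. ∎

These models have many contexts, so their tables are large. With more variables, the tables can be made very small.

**Theorem 4.2:** *There is an $\epsilon>0$ such that, for infinitely many $n$, there is an unambiguous partial model with no exogenous variables and $n$ binary endogenous variables, each with at most four parents, all of whose completions have size at least $2^{n^\epsilon}$.*

**Proof:** See the appendix. ∎

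Each entry of an equation can be written as an atom that sets the parents of the variable. Thus, there is a $G$-satisfiable formula of $\mathcal L_{\rm GP}$ with at most $16n$ atoms, naming only the values 0 and 1, that forces some variable to have $2^{n^\epsilon}$ values. The bound in Corollary 3.3 is therefore optimal up to a polynomial in the exponent.

The blowup does not depend on the equations being partial. We can make them total by adding a disjoint copy of the integers modulo $n+1$. Where $P_X$ does not apply, let $X$ be one more than its first parent with a new value, or the new value 0 if there is no such parent. In a new solution on a loop, each member then points to a parent determined by $(S,b)$. There is no new solution if these pointers contain a cycle, as they must when $b$ is old, and there is exactly one otherwise. The result is an unambiguous total model with $n+3$ values per variable, whose completions still have size at least $2^{n^\epsilon}$.

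## 5 DECISION PROCEDURES

For recursive models, Halpern [1998, Section 4] shows that satisfiability is NP-complete, and that it is in polynomial time for $\mathcal L_{\rm GP}$ when the ranges are infinite. With a cyclic diagram, Theorem 4.2 rules out guessing a small model. Theorem 3.2 makes it unnecessary, since we need only check that a small partial model is unambiguous.

**Theorem 5.1:** *Given a diagram $G$ and a formula $\varphi$, deciding whether $\varphi$ is $G$-satisfiable is $\Sigma_2^p$-complete for $\mathcal L_{\rm uniq}$ and co-NP-complete for $\mathcal L_{\rm GP}$. This remains true if the ranges are required to be finite, and if no variable has more than four parents.*

**Proof:** See the appendix. ∎

## 6 CONCLUSION

I have shown that, once the ranges are left open, the existence of solutions places no constraint on finitely many counterfactuals beyond those imposed by uniqueness and the diagram. It does constrain the ranges, which may have to be exponentially larger than the formula.

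Several questions remain. For binary variables, I do not know where between $2^{n^\epsilon}$ and $2^{O(n^2)}$ the worst case lies. If exogenous variables with unbounded ranges may be shared by several equations, my proof gives only a doubly exponential bound. Finally, Corollary 3.3 concerns formulas that name finitely many values. It does not cover assumptions that quantify over all values, other than those expressed by the diagram.

## A PROOFS

**Proof of Proposition 3.1:** Add a value $\bot$. Given values for the variables other than $X$, let $Z$ be the set of those that have value $\bot$. If $P$ has a solution on $Z\cup\{X\}$ given the remaining values, let $F_X$ be the value of $X$ in it. Otherwise, let $F_X=\bot$. This extends $P_X$.

Fix $(S,b)$. Let $S^+$ consist of $S$ and the variables that $b$ sets to $\bot$, and let $b^+$ be the rest of $b$. If $(S^+,b^+)$ has a solution $s$ in $P$, then the restriction of $s$ to $S$ solves $(S,b)$. The setting that is $\bot$ throughout $S$ solves $(S,b)$ exactly if there is no such $s$.

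Now let $q$ be any solution that is not $\bot$ throughout, and let $Z$ be the set of variables with value $\bot$ under $q$ and $b$. For each $X\in S-Z$, $P$ has a solution on $Z\cup\{X\}$ in which $X$ keeps its value in $q$. By unambiguity, the restriction of this solution to $Z$ does not depend on $X$. Substituting it for the $\bot$'s gives a solution of $(S^+,b^+)$, which must be $s$. A variable in $S\cap Z$ would then be given an old value by its equation, so $S\cap Z=\emptyset$. Thus, $q$ is the restriction of $s$. ∎

For Theorem 3.2, I need a notion of protocol. The *input* of $X$ is the tuple of values of its parents, with each new value replaced by $*$. In a *protocol* with $R$ rounds and $m$ messages, each participating variable broadcasts one of $m$ messages in each round. The message is a function of the speaker's input and the transcript of the earlier rounds, which records who spoke and what was said. The *verdict*, yes or no, is a function of the final transcript. These functions are defined arbitrarily on transcripts that cannot occur.

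The protocol *decides* $P$ if the following holds for every loop $S$ and every old setting $b$ of $\partial S$. When the members of $S$ participate, with inputs given by $b$ on $\partial S$ and $*$ on $S$, the verdict is yes iff $(S,b)$ has a solution in $P$.

**Lemma A.1:** *If $P$ is as in Theorem 3.2 and is decided by a protocol with $R$ rounds and $m$ messages, then $P$ has a completion of size at most $d+2(3n)^n(nm+1)^{nR}$.*

**Proof:** Choose a prime $p$ with $(3n)^n<p\le2(3n)^n$. A *view* assigns to each round and each endogenous variable $Y$ either nothing or a *report* $(t,\mu)$, where $0\le t<n$ and $\mu$ is a message. The report means that $Y$ said $\mu$ and that this news has crossed $t$ arrows, as in the Bellman–Ford algorithm. Dropping the numbers $t$ turns a view into a transcript. The new values are the pairs $(\nu,z)$, where $\nu$ is a view and $z\in\mathbb F_p$ is a counter. This gives the stated size.

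If all parents of $X$ have old values and $P_X$ is defined on them, let $F_X$ agree with $P_X$. Otherwise, let $N_X$ be the set of parents with new values, and let $F_X=(\nu,z)$, where $\nu$ is computed round by round as follows.

- The report on $X$ is $(0,\mu)$, where $\mu$ is the message that the protocol prescribes given the input of $X$ and the earlier rounds of $\nu$.
- For $Y\ne X$, consider the reports on $Y$ for this round in the views of the members of $N_X$. Take a report $(t,\mu)$ with the least $t$, breaking ties by a fixed order on the parents. If there is one and $t<n-1$, record $(t+1,\mu)$. Otherwise, record nothing.

If $N_X\neq\emptyset$ and the verdict on $\nu$ is yes, the counter of $X$ is determined by
$$|N_X|\,z_X-\sum_{Y\in N_X}z_Y=|N_X|. \tag{1}$$
Otherwise it is 0.

This model respects $G$ and extends $P$. By Lemma 2.1, it remains to show that $(S,b)$ has exactly one solution for each loop $S$ and each $b$, where $b$ may now contain new values.

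A variable with a new parent is new, and $S$ is strongly connected. So every solution is entirely old or entirely new. If $b$ contains a new value, there is no old solution. If $b$ is old, the old solutions are those of $P$, and there is at most one. It therefore suffices to show that there is no new solution when there is an old one, and exactly one otherwise.

In a new solution, the inputs and the sets $N_X$ are determined by $S$ and $b$, and each $N_X$ is nonempty. The equations for the views do not involve the counters, so they define a map $\Phi$ on tuples of views indexed by $S$. Give a report $(t,\mu)$ in round $\rho$ the rank $n(\rho-1)+t$. The reports of rank at most $j$ that $X$ computes depend only on its input and on its parents' reports of rank less than $j$. Hence $\Phi^{nR}$ is constant, so $\Phi$ has exactly one fixed point. This determines the views.

Let $E$ be the set of members of $S$ whose verdict is yes. The counters in $S-E$ are 0, and those in $E$ must satisfy (1). Regard (1) as a system with integer coefficients. The absolute values in each row, including the right-hand side, sum to at most $3n$. Every minor thus has absolute value at most $(3n)^n<p$, so each submatrix has the same rank over $\mathbb F_p$ as over $\mathbb Q$. There are two cases.

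First suppose that $b$ is old. Give each $X\in S$ the true transcript, marking each message of $Y$ with the distance from $Y$ to $X$ within $S$. This is a fixed point of $\Phi$, so every member reaches the correct verdict. If there is no old solution, then $E=\emptyset$, and there is exactly one new solution. If there is an old solution, then $E=S$ and $N_X\subseteq S$ for all $X\in S$. In this case (1) has no rational solution, since the least $z_X$ cannot exceed an average of other counters by 1. By the equality of ranks, it has no solution in $\mathbb F_p$.

Now suppose that $b$ contains a new value. I claim that the matrix of coefficients of the unknowns $z_X$, $X\in E$, is nonsingular. If not, take a nonzero rational vector $z$ in its kernel, and extend it by zeros outside $E$. Let $M\subseteq E$ be the set of variables where $|z|$ is largest. For $X\in M$, $z_X$ is the average of $z$ over $N_X$, so $N_X\subseteq M$. By strong connectivity, $S\subseteq M$. But then $M$ also contains the member of $\partial S$ that has a new value, contradicting $M\subseteq E$. So there is exactly one new solution. ∎

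**Proof of Theorem 3.2:** By Lemma A.1, it suffices to give suitable protocols.

For the general statement, one round is enough. Each $X$ announces the set of all old settings of $\mathcal X$ that satisfy its equation when $X$ and its starred parents are read from the setting and its other parents are read from its input. There is a solution iff the announced sets have a common element. Here $m\le2^{d^n}$.

For (a), each participant simply announces its input. Then $R=1$ and $m\le c(d+1)^n$.

For (b), I adapt the protocol of Yannakakis [1991] to several parties. In the first round, each participant announces the endogenous part of its input. This makes $S$ and the endogenous part of $b$ known to all. Call an old setting of $S$ a *candidate*. For a candidate $s$ and $X\in S$, let $A_X(s)$ be the set of settings of the exogenous parents of $X$ for which $s$ satisfies the equation of $X$. Say that $X$ *accepts* $s$ if the actual setting is in $A_X(s)$, and that $X$ *separates* $s$ from $s'$ if $A_X(s)\cap A_X(s')=\emptyset$.

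Any two distinct candidates are separated by some member of $S$. Otherwise, since different members have disjoint sets of exogenous parents, we could assemble a context in which both are solutions.

The participants maintain a set $\Lambda$ of candidates, initially all of them, that contains the solution if there is one. In each round, every $X$ announces, if possible, a candidate in $\Lambda$ that it accepts and that it separates from at least $(|\Lambda|-1)/n$ members of $\Lambda$. A solution would qualify for some $X$, so if no one can make an announcement, the verdict is no. Otherwise, delete the candidates that the first announcer separates from its candidate. It accepts none of these, so none is a solution.

Each round multiplies $|\Lambda|-1$ by at most $1-1/n$. After $O(n^2\log d)$ rounds only one candidate remains, and in a final round each participant says whether it accepts it. Thus, $R=O(n^2\log d)$ and $m=d^{O(n)}$, which gives (b). ∎

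For the lower bounds, a *rectangle* is a set of pairs of the form $A_1\times A_2$. I use the following theorem [Göös 2015; Göös et al. 2016].

**Lifting Theorem:** *For every $N$ there is a function $g:\{0,1\}^\ell\times\{0,1\}^\ell\to\{0,1\}$, with $\ell=\Theta(\log N)$, that has the following property. Let $f:\{0,1\}^N\to\{0,1\}$, and suppose that $f$ has a zero at which at least $C$ bits must be fixed to force the value 0. Then writing the set of zeros of*
$$(u_1,u_2)\mapsto f\big(g(u_1^1,u_2^1),\dots,g(u_1^N,u_2^N)\big)$$
*as a union of rectangles requires $2^{\Omega(C\ell)}$ rectangles.*

The next lemma is essentially due to Balodis et al. [2021], and uses the cheat sheets of Aaronson, Ben-David, and Kothari [2016]. I include a version of their construction because I need the bound on circuit size.

**Lemma A.2:** *For every large power of two $k$, there are circuits $\alpha_1(u_1,w)$ and $\alpha_2(u_2,w)$ of size $k^{O(1)}$, where $w$ has $r=\Theta(k\log^3k)$ bits, with the following properties. Call $w$ a witness for $(u_1,u_2)$ if both circuits accept.*

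*(a) No pair has two witnesses.*

*(b) If $K$ rectangles cover all pairs, and no rectangle contains two pairs with different witnesses, then $K\ge2^{\Omega(k^2\log k)}$.*

**Proof:** There are sets $I_1,\dots,I_{k^2}\subseteq\{1,\dots,k\}$, each of size at most $2\log k$, such that every $J$ with $|J|\le k/2$ contains $I_t$ for fewer than $k$ indices $t$. To see this, form each $I_t$ from $2\log k$ independent uniform draws. A given $J$ fails with probability at most $\binom{k^2}{k}k^{-2k}\le1/k!$, and $2^k/k!<1$.

A *block* consists of bits $e_1,\dots,e_{k^2}$ and a $k\times k$ matrix of bits. There are two kinds of certificate for a block.

- A *1-certificate* is an index $t$. It asserts that $e_t=1$ and that all rows in $I_t$ are zero.
- A *0-certificate* is a set $J$ of at most $k/2$ rows, together with a position in each other row. It asserts that these positions hold 1, and that $e_t=0$ whenever $I_t\subseteq J$.

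No block satisfies certificates of both kinds. A certificate concerns $O(k\log k)$ bits, and can be described with $O(k\log k)$ bits.

The input of $f$ consists of $q=2\log k$ blocks and $k^2$ *cells*, indexed by $\{0,1\}^q$, each with $O(k\log^2k)$ bits. A *claim* is a pair $(\gamma,\sigma)$, where $\gamma\in\{0,1\}^q$, and $\sigma$ is a string of the length of a cell that starts with 1 and describes a $\gamma_i$-certificate for each $i\le q$. The claim asserts that cell $\gamma$ contains $\sigma$ and that block $i$ satisfies the $i$th certificate. It concerns $O(k\log^2k)$ bits. At most one claim is true of any input, since the blocks determine $\gamma$ and the cell determines $\sigma$. Let $f=1$ iff some claim is true.

Clearly $f(0,\dots,0)=0$. Suppose that fewer than $k^2/2$ bits are fixed to 0. Then some cell $\gamma$ is untouched. Start from the zero input. If $\gamma_i=1$, set an unfixed bit $e_t$ of block $i$ to 1. If $\gamma_i=0$, let $J$ be the set of completely fixed rows of block $i$, so that $|J|<k/2$, and put a 1 in an unfixed position of every other row. Each block $i$ now satisfies a $\gamma_i$-certificate, and recording these in cell $\gamma$ makes $f=1$. Thus, the Lifting Theorem applies with $C=k^2/2$ and $\ell=\Theta(\log k)$.

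Let $w$ consist of a claim, followed by an $\ell$-bit string for each position that the claim concerns, in order, padded with zeros to length $r$. The circuit $\alpha_1$ checks that $w$ has this form and that the string for each position $j$ is $u_1^j$. The circuit $\alpha_2$ checks that $g$, applied to this string and $u_2^j$, gives the bit that the claim asserts. With the sets $I_t$ and the table of $g$ built in, both circuits have size $k^{O(1)}$. A pair has one witness if the lifted function is 1 on it, and none otherwise. This proves (a).

For (b), consider one of the rectangles. If no pair in it has a witness, it consists of zeros. Otherwise, only one witness $w$ occurs in it. Its zeros are then the pairs rejected by $\alpha_1(\cdot,w)$ or by $\alpha_2(\cdot,w)$, and these form a union of two rectangles. So the set of all zeros is a union of at most $2K$ rectangles. ∎

**Proof of Theorem 4.1:** Let $U_1$ and $U_2$ range over the inputs $u_1$ and $u_2$ of Lemma A.2, and let $D_X=D_Y=\{0,1\}^r$. Put $P_X(u_1,w)=w$ if $\alpha_1(u_1,w)$ accepts, and $P_Y(u_2,w)=w$ if $\alpha_2(u_2,w)$ accepts. Leave the other entries undefined. The solutions on the loop are the pairs $(w,w)$ where $w$ is a witness, so $P$ is unambiguous.

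In a completion, the contexts whose solution is $(x,y)$ form the rectangle
$$\{u_1:F_X(u_1,y)=x\}\times\{u_2:F_Y(u_2,x)=y\}.$$
These rectangles cover all contexts. If a context in this rectangle has a witness $w$, then $w=x$ by uniqueness. By Lemma A.2(b), $|V_X||V_Y|\ge2^{\Omega(k^2\log k)}=2^{\Omega(r^2/\log^5r)}$. The result follows, since $d=2^r$. ∎

For Theorem 4.2, the gates of the circuits become variables. An intervention can then falsify the result of a gate, which threatens unambiguity. The following construction prevents this.

Suppose that we have binary *input* variables, binary variables $W_1,\dots,W_r$, and acyclic circuits on these with gates of fan-in at most two. Suppose that we also have a list of $L\ge1$ *tests*, each a condition on at most three of these variables and gates. The list includes, for each gate, the test that its value is correct given its arguments. The *checking model* has these variables and gates, together with binary variables $C_{j,t}$ for $1\le j\le r$ and $1\le t\le L$. Writing $C_{j,0}$ for $W_j$, its equations are as follows:

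- each input is 0, and each gate has its usual equation;
- $C_{j,t}=C_{j,t-1}$ if test $t$ holds, and $C_{j,t}$ is undefined otherwise;
- $W_j=C_{j,L}$.

The diagram has just the arrows that these equations require, so no variable has more than four parents.

**Lemma A.3:** *The checking model is unambiguous iff, for each setting of the inputs, at most one setting of $W_1,\dots,W_r$ and the gates passes all the tests.*

**Proof:** A setting that passes all the tests, extended by $C_{j,t}=W_j$, satisfies all equations other than those of the inputs. So two such settings give two solutions.

Conversely, suppose that $(S,b)$ has two solutions, and extend both by zeros outside $S\cup\partial S$. They agree on the inputs. They must differ on some $W_j$, since removing the arrows into $W_1,\dots,W_r$ leaves an acyclic diagram. Every variable on which they differ is in $S$, so its equation holds in both. Hence they differ on $C_{j,L}$. It follows that both pass test $L$ and that they differ on $C_{j,L-1}$. Continuing backwards, both pass all the tests. ∎

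**Proof of Theorem 4.2:** Take the checking model for the circuits of Lemma A.2, with the bits of $u_1$ and $u_2$ as inputs. The first $h$ tests say that the gates of $\alpha_1$ are correct and that $\alpha_1$ accepts. The remaining tests say the same for $\alpha_2$. This model has $n=k^{O(1)}$ variables, and it is unambiguous by Lemmas A.2(a) and A.3.

Consider any completion, and intervene to set the inputs to $(u_1,u_2)$. Divide the remaining equations into two groups. The first consists of the equations for the gates of $\alpha_1$ and for the $C_{j,t}$ with $1\le t\le h$. The second consists of the rest. Since the completion respects the diagram, the first group does not involve $u_2$ and the second does not involve $u_1$. The only variables that can be involved in both are the $2r$ variables $W_j$ and $C_{j,h}$.

Classify the pairs $(u_1,u_2)$ by the values of these $2r$ variables in the solution. If $(u_1,u_2)$ and $(u_1',u_2')$ are in the same class, we can splice their solutions to obtain a solution for $(u_1,u_2')$ with the same $2r$ values. By uniqueness, this pair is in the class too. So each class is a rectangle. Also by uniqueness, if a pair has a witness, then $W_1,\dots,W_r$ hold that witness in its solution.

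If the completion has size $D$, Lemma A.2(b) gives $D^{2r}\ge2^{\Omega(k^2\log k)}$. Hence $D\ge2^{\Omega(k/\log^2k)}$, which is at least $2^{n^\epsilon}$ for a suitable $\epsilon>0$ and all large $k$. ∎

**Proof of Theorem 5.1:** By Corollary 3.3, it makes no difference whether the ranges are required to be finite.

For the upper bound for $\mathcal L_{\rm uniq}$, guess for each atom a setting of all the variables that extends its context and intervention. Besides the named values, at most $|\varphi|$ values per variable are needed. Check that these settings make $\varphi$ true. Each setting records one entry of the equation of each endogenous variable that its intervention leaves free. Check that the recorded entries define partial functions, and that the resulting partial model is unambiguous. The last condition is in co-NP.

If $\varphi$ has a model, its solutions provide a successful guess. Conversely, if a guess succeeds, a completion given by Theorem 3.2 satisfies $\varphi$.

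For $\mathcal L_{\rm GP}$, no such guess is needed. If an atom contradicts its own intervention, $\varphi$ is unsatisfiable. Otherwise, form the setting for each atom from the values that it names, with distinct placeholders in all other positions. Record entries as before, regarding them for now as relations.

A *step* consists of exhibiting two different solutions of some $(S,b)$ that use only recorded entries, and identifying their corresponding symbols. These identifications hold in every model of $\varphi$. Each step reduces the number of symbols, so every sequence of steps has polynomial length. If some sequence identifies two different named values, $\varphi$ is unsatisfiable. If none does, perform steps until no more are possible. The entries now define functions (take $|S|=1$) and form an unambiguous partial model, any completion of which satisfies $\varphi$. Thus, unsatisfiability is in NP.

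For the lower bounds, let $\psi(a,w')$ be a propositional formula. Build a circuit with inputs $a$ that accepts $w=(w_1,w')$ iff either $w$ is zero, or $w_1=1$ and $\psi(a,w')$ holds. Take the checking model whose tests say that all gates are correct and that the circuit accepts.

If $a$ is empty, then by Lemma A.3 this model is unambiguous iff $\psi$ is unsatisfiable. By Theorem 3.2, the same condition characterizes the $G$-satisfiability of the conjunction of its entries. This proves co-NP-hardness for $\mathcal L_{\rm GP}$.

In general, for each setting $a$, let $P^a$ be the checking model with one more test for each $i$, saying that input $i$ has value $a_i$. Then $P^a$ is unambiguous iff $\forall w'\,\neg\psi(a,w')$. All the models $P^a$ have the same diagram $G$. The conjunction of the entries of $P^a$ has the form $\theta\wedge\bigwedge_i\theta_i^{a_i}$, where $\theta_i^{a_i}$ lists the entries for the $i$th extra test and $\theta$ does not depend on $a$. The formula
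$$\theta\wedge\bigwedge_i(\theta_i^0\vee\theta_i^1)$$
is $G$-satisfiable iff some $P^a$ has a completion, that is, iff $\exists a\,\forall w'\,\neg\psi(a,w')$. This proves $\Sigma_2^p$-hardness. ∎
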